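\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{informal}{Theorems \ref{thm:smooth} and \ref{thm:convex} (informal)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Mm}{\mathfrak{M}(\cG,K,T)}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Omt}{\widetilde{\Omega}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\textsf{IntervalCB}}

\title{Beyond Metric Entropy:\\ The Cost of an Arm in Contextual Bandits with Tensorized Classes}
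\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to model a contextual bandit is to give each of the $K$ arms its own regressor from a base class $\cG$. If $\cG$ has metric entropy $\eps^{-p}$, the optimal regret grows with the horizon as $T^{\frac{1+p}{2+p}}$. We ask which property of $\cG$ sets the exponent of $K$. Entropy does not determine it. When $\cG$ is the unit ball of a norm, the exponent is at most $\frac{1+p/q}{2+p}$ if the norm is $q$-uniformly smooth, and at least $\frac{1+p/r}{2+p}$ if it is $r$-uniformly convex. Sobolev balls attain both bounds, and for them we find the minimax regret for all $K$ and $T$, up to logarithmic factors. Over arbitrary classes the worst exponent is $\frac{2}{2+p}$. Consequently, the $(KT)^{\frac{1+p}{2+p}}$ bound stated by Foster and Rakhlin (2020) fails in general when $p<1$, yet holds for every convex class. The upper bounds combine a reduction to regression with error bars and a covering theorem for uniformly smooth convex bodies.
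\end{abstract}

\section{Introduction}

We study how the difficulty of a contextual bandit problem grows when arms are added. Suppose that a practitioner has settled on a regression model and fits one copy of it to each arm. The $K$ arms share $T$ rounds, so a natural guess is that the regret per round is the error of the regression model on $T/K$ examples. This guess is correct for Lipschitz functions \citep{PR13}.

\citet{FR20} call such models \emph{tensorized}. They use them to show that their algorithm \textsf{SquareCB} has the optimal dependence on $T$, as determined by the metric entropy of the base class. They leave the dependence on $K$ aside, remarking that finer complexity measures may be needed. Three questions arise.
\begin{enumerate}
\item Can two classes that are equally hard for regression differ in what an arm costs?
\item If so, which property of the class is responsible?
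\item Which regression primitive lets an algorithm exploit that property?
\end{enumerate}
A one-dimensional example answers the first question. Consider functions on $[0,1]$ whose derivative is bounded in $L_q$, where $1<q\le\infty$. For every $q$ the entropy has order $1/\eps$, and the regret with two arms has order $T^{2/3}$. With $K$ arms and $T\ge K^4$, we show that the minimax regret is
\[
\widetilde\Theta\big(K^{(1+1/q)/3}\,T^{2/3}\big).
\]
The exponent of $K$ moves from $1/3$ to $2/3$ as the shape of the unit ball changes. This paper shows that the dependence on shape is a general phenomenon.

\subsection{Setup}
There are $K\ge2$ arms and $T\ge K$ rounds. Pairs $(x_t,\ell_t)\in\cX\times[0,1]^K$ are drawn i.i.d.\ from an unknown distribution. In round $t$ the learner sees $x_t$, plays $a_t\in[K]$, and observes $\ell_t(a_t)$. The learner knows a class $\cG\subseteq(\cX\to[0,1])$.

\begin{assumption}[Tensorized realizability]\label{ass:real}
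For each arm $a$ there is $g_a\in\cG$ with $\E[\ell_t(a)\mid x_t]=g_a(x_t)$.
\end{assumption}

The expected regret is $\E\sum_{t\le T}\big(g_{a_t}(x_t)-\min_a g_a(x_t)\big)$. We write $\Mm$ for its minimax value over all distributions satisfying Assumption~\ref{ass:real}. The metric entropy $\cH(\cG,\eps)$ is the logarithm of the $\eps$-covering number of $\cG$ in empirical $L_2$ distance, maximized over all finite samples. This is the setting of \citet[Section 3]{FR20}.

\subsection{Contributions}
Fix an entropy exponent $p>0$. All of our rates belong to one family, indexed by $q\in[p,\infty]$. Define $p'\in[p,\infty]$ by $1/p'=1/p-1/q$, and let
\begin{equation}\label{eq:rate}
R_q(K,T)=\min\Big\{K^{\frac{1+p/q}{2+p}}\,T^{\frac{1+p}{2+p}},\ \ K^{\frac1{2+p'}}\,T^{\frac{1+p'}{2+p'}}\Big\}.
\end{equation}
When $q=p$ the second term is $T$. The first term is the smaller one as soon as $T\ge K^{2+2/p-2/q}$. The guess from the opening paragraph is $R_\infty$.

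\begin{informal}
Let $\cG$ be a norm ball with entropy $\Theta(\eps^{-p})$. If the norm is $q$-uniformly smooth and $r$-uniformly convex, with $q,r\ge p$, then
\[
\Omt\big(R_r(K,T)\big)\le\Mm\le\Ot\big(R_q(K,T)\big).
\]
Every norm qualifies with $q=1$ and $r=\infty$.
\end{informal}

No basis, kernel, or condition on the context distribution is involved. Table~\ref{tab} lists these bounds with our other results. Its first row corrects Theorem 3 of \citet{FR20}, whose stated exponent $\frac{1+p}{2+p}$ is too small for $p<1$ and can be lowered for $p>1$. Its second row shows that, for $p<1$, the stated exponent is the right one for convex classes.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Base class with entropy $\eps^{-p}$ & Exponent of $K$ for large $T$ & Result\\
\midrule
Arbitrary & $\le 2/(2+p)$, attained & Theorem~\ref{thm:general}\\
Convex, $p<1$ & $\le(1+p)/(2+p)$ & Theorem~\ref{thm:smooth}\\
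Ball of a $q$-smooth norm & $\le(1+p/q)/(2+p)$ & Theorem~\ref{thm:smooth}\\
Ball of an $r$-convex norm & $\ge(1+p/r)/(2+p)$ & Theorem~\ref{thm:convex}\\
Sobolev ball $W^{\beta,q}([0,1]^D)$, $p=D/\beta<q$ & $=(1+p/q)/(2+p)$ & Theorem~\ref{thm:sobolev}\\
\bottomrule
\end{tabular}
\caption{The last row shows that the three middle rows are attained.}\label{tab}
\end{table}

\subsection{Towards a geometric account of exploration}
Here is the intuition behind \eqref{eq:rate}. Take $M$ contexts, each with one arm that is better than the rest by $\Delta$. Finding the good arms takes about $KM/\Delta^2$ rounds. Each arm, however, is good at only $M/K$ contexts, so the class needs to contain only \emph{sparse} patterns. Entropy records that dense patterns on $M$ points can have height $M^{-1/p}$. An $L_q$ constraint lets patterns of density $1/K$ reach the greater height
\[
h_q(M)=\min\{K,M\}^{1/q}M^{-1/p}.
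\]
With $n$ examples per arm, the critical number of contexts solves $M=n\,h_q(M)^2$. The solution $M_q(n)$ satisfies
\begin{equation}\label{eq:balance}
M_q(n)=\min\Big\{(nK^{2/q})^{\frac p{2+p}},\,n^{\frac{p'}{2+p'}}\Big\},\qquad R_q(K,T)=\sqrt{KT\,M_q(T/K)}.
\end{equation}

To match this rate, a learner must treat two kinds of error differently. The error of a linear estimate has a known size at each context, so the learner can sample where it is large. The error of a nonlinear estimate can concentrate on an unknown set, and guarding against it costs an extra factor of $K$. Our main geometric result implies that, once a subspace of dimension $M$ is removed, a smooth ball has only about $M/K$ nonlinear parameters left at the relevant scale.

\subsection{Related work}
\paragraph{Regression-based algorithms.}
Inverse gap weighting goes back to \citet{AL99}. It was combined with online regression by \citet{FR20} and with offline regression by \citet{SX22}, whose induction over epochs we adapt. With a rate-optimal regression oracle for the product class $\cG^K$, these reductions give the exponent $\frac12+\frac1{2+p}$. This exceeds $\frac2{2+p}$ for every $p>0$. The general bounds of \citet{CFHQRX24} match only up to polynomial factors, which does not determine an exponent.

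\paragraph{Specific classes.}
\citet{PR13} obtain the exponent $\frac1{2+p}$ for H\"older classes of order at most one under a density assumption. \citet{HKM22} treat higher orders under conditions on the optimal decision regions. Confidence bounds handle linear and kernel models \citep{CLRS11,VKMFC13}. Polynomial dependence on $K$ is also known for sparse models \citep{FOR25} and for linear models with adaptive contexts \citep{Jin26}. Our lower bounds use a standard change of measure \citep{ACFS02,ADKLS12}. The configurations behind them interpolate between shattered sets and the star sets used by \citet{FRSX20}.

\paragraph{Estimation and convex geometry.}
Our oracle is judged by a squared version of the interval score of \citet{Win72}. We build it from a minimum-distance estimate \citep{Yat85} that ignores small disagreements, as in \citet{ACK24}, and a linear correction, as in debiased regression \citep{ZZ14}. The covering theorem uses the $\ell$-position of \citet{FT79}. Its proof borrows the use of Bernstein's inequality from Pisier's bound on the $K$-convexity constant, and we apply it through a Milman-type dimension-halving iteration; see \citet{Pis89} for both. Uniform smoothness is applied to stationary pairs in a similar way in the theory of Markov type \citep{NPSS06}.

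\subsection{Additional notation}
The letters $c,C$ denote positive constants that may change between occurrences. Unless called absolute, these and the constants in $\lesssim$ may depend on the class, but never on $K$, $T$ or a sample size. The symbols $\Ot$ and $\Omt$ also hide powers of $\log T$. We write $\|\cdot\|_2$ for the unnormalized Euclidean norm, $\mathbf e_i$ for a standard basis vector, and $\Pi_V$ for the orthogonal projection onto $V$.

\section{The reduction: \alg}\label{sec:reduction}

\subsection{Interval regression oracles}
Our oracle returns a prediction $\gh:\cX\to[0,1]$ and an error bar $s:\cX\to[0,\infty)$. The error bar need not be valid, but any error outside it is charged $K$ times more.

\begin{assumption}\label{ass:oracle}
There is a concave nondecreasing $\Psi:[0,\infty)\to[1,\infty)$ with the following property. Take any distribution on $\cX\times[0,1]$ with regression function $g\in\cG$, and any $0\le n<T$. Given $n$ i.i.d.\ examples, the oracle returns $(\gh,s)$ such that, for a fresh context $x$,
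\[
\E\Big[s(x)^2+K\big(|\gh(x)-g(x)|-s(x)\big)_+^2\Big]\le\frac{\Psi(n+1)}{n+1}.
\]
\end{assumption}

Ordinary regression is the case $s\equiv0$. A valid confidence band is the case in which the second term vanishes. Our rates come from oracles between these extremes.

\subsection{The algorithm}
Algorithm~\ref{alg} divides each epoch into about $\log_2K$ phases. The first phase is inverse gap weighting. After each phase, and separately at each context, the half of the arms with the narrowest weighted error bars is retired. The remaining arms are then sampled at least twice as often.

\begin{algorithm}[ht]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\State Set $J=\lfloor\log_2K\rfloor+1$ and $f_1\equiv0$. Stop after $T$ rounds in total.
\For{epoch $m=1,2,\dots$}
\State Set $\eps_m=\sqrt{4JK\,\Psi(T/K)\,2^{-m}}$ and $\cA_1(x)=[K]$.
\State Set $\Delta_m(x,a)=f_m(x,a)-\min_{a'}f_m(x,a')$ and $u_m(x,a)=\eps_m/(\eps_m+\Delta_m(x,a))$.
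\For{phase $j=1,\dots,J$}
\For{$2^m$ rounds}
\State Receive $x_t$ and draw $a$ uniformly from $\cA_j(x_t)$.
\State With probability $u_m(x_t,a)$, play $a$ and record $(x_t,\ell_t(a))$ for arm $a$.
\State Otherwise play a minimizer of $f_m(x_t,\cdot)$.
\EndFor
\State For each arm $a$, run the oracle on its records from this phase to get $(\gh_{j,a},s_{j,a})$.
\State At each $x$, retire the $\lceil|\cA_j(x)|/2\rceil$ arms of $\cA_j(x)$ with smallest $u_m(x,a)s_{j,a}(x)^2$.
\State Set $f_{m+1}(x,a)=\gh_{j,a}(x)$ for those arms, and let $\cA_{j+1}(x)$ hold the others.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Under Assumptions~\ref{ass:real} and~\ref{ass:oracle}, the expected regret of \alg{} is at most $C\log K\cdot\sqrt{KT\,\Psi(T/K)}$, where $C$ is absolute.
\end{theorem}

\subsection{Constructing the oracle}
The following quantity counts the parameters of a class at two different prices.

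\begin{definition}[Split complexity]
A \emph{split} of a set $G\subseteq\R^n$ consists of a subspace $V$, a vector $w\in[0,\infty)^n$, a finite set $\cN\subset\R^n$ and a number $\delta\ge0$, such that every $g\in G$ can be written as
\[
\Pi_{V^\perp}g=\nu+e+b,\qquad \nu\in\cN,\quad |e_i|\le w_i\ \text{ for all } i,\quad\|b\|_2\le\delta.
\]
Its cost is $\dim V+\|w\|_2^2+K(\log|\cN|+\delta^2)$. We let $\Gamma_K(\cG,n)$ be the supremum, over $x_1,\dots,x_n\in\cX$, of the infimal cost of a split of $\{(g(x_i))_{i\le n}:g\in\cG\}$.
\end{definition}

We assume throughout that splits can be selected measurably, which is automatic for countable $\cX$.

\begin{theorem}\label{thm:oracle}
Let $\Phi:[0,\infty)\to[1,\infty)$ be concave and nondecreasing, with $\Gamma_K(\cG,n)\le\Phi(n)$ for $1\le n\le T$. Then some oracle satisfies Assumption~\ref{ass:oracle} with $\Psi=C\log K\cdot\Phi$, where $C$ is absolute.
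\end{theorem}

The function $M_q$ in \eqref{eq:balance} is concave and nondecreasing, and $M_q(n)\ge1$ for $n\ge1$. Theorems~\ref{thm:reduction} and~\ref{thm:oracle} therefore give the implication behind all of our upper bounds:
\begin{equation}\label{eq:recipe}
\Gamma_K(\cG,n)\lesssim M_q(n)\log^C(2n)\ \text{ for all } n\ge1\quad\Longrightarrow\quad\Mm=\Ot(R_q(K,T)).
\end{equation}

\section{Optimality for general classes}\label{sec:general}

We say that $\cG$ \emph{has $(M,\Delta)$-needles} if there are $M$ distinct contexts with the following property. For every subset $A$ of at most $\lceil M/K\rceil$ of them, some $g\in\cG$ equals $\frac12-\Delta\one_A$ on all $M$ contexts.

\begin{proposition}[Lower bound]\label{prop:needle}
If $\cG$ has $(M,\Delta)$-needles with $\Delta\le\frac14$ and $T\Delta^2\le KM/200$, then $\Mm\ge\Delta T/40$.
\end{proposition}

This identifies the best guarantee that entropy alone can give.

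\begin{theorem}\label{thm:general}
If $\cH(\cG,\eps)\lesssim\eps^{-p}$, then
\[
\Mm=\Ot(R_p(K,T))=\Ot\Big(\min\big\{K^{\frac2{2+p}}T^{\frac{1+p}{2+p}},\,T\big\}\Big).
\]
For every $p>0$ there is a single class with this entropy bound for which $\Mm\gtrsim R_p(K,T)$ for all $T\ge K\ge2$.
\end{theorem}

\paragraph{Discussion.}
The upper bound is the easy case of \eqref{eq:recipe}, since it needs only a sup-norm cover of the sample. Under the same hypothesis, \citet[Theorem 3]{FR20} state the bound $\Ot\big((KT)^{\frac{1+p}{2+p}}+K\sqrt T\big)$. For $p<1$ and $T=K^3$, our lower bound exceeds this by a power of $K$. The discrepancy comes from a step in their proof that bounds the log-cardinality of a cover of $\cG^K$ by $O(\eps^{-p})$, omitting a factor of $K$. Their conclusion about $T$, which was the purpose of that theorem, is unaffected.

\section{On smoothness and convexity}\label{sec:geometry}

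Following \citet{BCL94}, a norm is \emph{$q$-smooth} ($1\le q\le2$), respectively \emph{$r$-convex} ($2\le r<\infty$), with constant $S\ge1$ if for all $u,v$,
\begin{align}
\|u+v\|^q+\|u-v\|^q&\le2\|u\|^q+2S^q\|v\|^q,\label{eq:smooth}\\
\text{respectively}\qquad\|u+v\|^r+\|u-v\|^r&\ge2\|u\|^r+2S^{-r}\|v\|^r.\label{eq:convex}
\end{align}
Every norm is $1$-smooth with $S=1$, and by convention every norm is $\infty$-convex. The $L_q$ norm is $q$-smooth for $q\le2$ and $q$-convex for $q\ge2$. In the next two theorems, $B$ is the unit ball of a normed space of functions on $\cX$.

\begin{theorem}[Smoothness limits the cost of an arm]\label{thm:smooth}
Suppose that $\cG\subseteq g_0+B$ for some function $g_0$, that $\cH(B,\eps)\lesssim\eps^{-p}$, and that the norm is $q$-smooth with $q\ge p$. Then $\Mm=\Ot(R_q(K,T))$.

In particular, every convex class with $\cH(\cG,\eps)\lesssim\eps^{-p}$ has $\Mm=\Ot\big((KT)^{\frac{1+p}{2+p}}\big)$.
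\end{theorem}

\begin{theorem}[Convexity forces it]\label{thm:convex}
Suppose that $\cG=\frac12+B$, that $\cH(\cG,\eps)\gtrsim\eps^{-p}$ for all small $\eps$, and that the norm is $r$-convex with $r\ge p$. Then $\Mm=\Omt(R_r(K,T))$.
\end{theorem}

Theorem~\ref{thm:convex} applies to the given class, with no modification. The two theorems meet at $q=r=2$. To prove Theorem~\ref{thm:smooth} we must find the subspace $V$ of a split without a basis to truncate. The following result supplies it.

\begin{theorem}[Covering smooth bodies]\label{thm:cover}
Let $B$ be the unit ball of a norm on $\R^d$ that is $q$-smooth with constant $S$, and let $Z\sim N(0,I_d)$. There is a positive definite matrix $U$ with $\E\|UZ\|^q=1$ for which the following hold, with $\varrho=CS(d\log2d)^{1/q}$ and $C$ absolute.
\begin{enumerate}
\item The body $U^{-1}B$ lies in the Euclidean ball of radius $\varrho$ about the origin.
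\item For every $k\ge1$, it is covered by at most $e^{Ck}$ Euclidean balls of radius $\varrho\,k^{1/2-1/q}$.
\end{enumerate}
\end{theorem}

Up to logarithms, these are the covering numbers of the $\ell_q^d$ ball under the same normalization. Thus, in the right coordinates, no $q$-smooth body is harder to cover than that ball. The case $q=1$ follows from the classical $MM^*$ estimate and Sudakov's inequality \citep{Pis89}. We have not seen the statement for $1<q<2$.

The proof is statistical. Observe a random point $\theta$ of the body as $Y=t\theta+Z$, and draw $\theta'$ from the posterior. Then $Z'=Y-t\theta'$ is again standard Gaussian, and $Z-Z'$ is short in the norm of the body. We show that smoothness forces any two such Gaussians to be close in Euclidean distance. Hence $\theta$ is easy to estimate under every prior, which rules out large packings.

\section{Extension to all Sobolev exponents}\label{sec:sobolev}

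No norm is more than $2$-smooth, so Theorem~\ref{thm:smooth} never gives an exponent of $K$ below $\frac12$. Local structure allows smaller exponents. Let $\beta,D\ge1$ be integers, let $p=D/\beta$, and let $q\in[1,\infty]$ satisfy $q>p$. Define
\[
\cG=\big\{\tfrac12+b:\ \|b\|_{W^{\beta,q}([0,1]^D)}\le c_0\big\},
\]
where $c_0>0$ is small enough that all values lie in $[0,1]$. This class has entropy $\Theta(\eps^{-p})$ for every such $q$ \citep{BS67}.

\begin{theorem}\label{thm:sobolev}
For all $T\ge K\ge2$, this class satisfies $R_q(K,T)\lesssim\Mm\le\Ot(R_q(K,T))$.
\end{theorem}

\paragraph{Examples and discussion.}
Sobolev balls attain the bound of Theorem~\ref{thm:smooth} when $q\le2$, and that of Theorem~\ref{thm:convex} when $q\ge2$. The case $q=\infty$ extends the exponent of \citet{PR13} to every integer order and every context distribution.

For finite $q$, the exponent of $T$ changes at $T=K^{2+2/p-2/q}$. Below this horizon, our split has $|\cN|=1$ and $\delta=0$, so the oracle is a confidence band around a linear estimate. Above it, the optimal rate is strictly better than the continuation of that bound. The split then has a nonlinear part that locates the few regions where each $g_a$ is rough.

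\section{Discussion}

Metric entropy fixes how regret depends on the horizon. We have shown that, for norm balls, smoothness and convexity control how it depends on the number of arms. Several questions remain open.

\paragraph{A formula for every class.}
We do not claim that $\Gamma_K$ gives the minimax regret of every class. For a general norm, Theorems~\ref{thm:smooth} and~\ref{thm:convex} give an interval of exponents, and Sobolev balls show that either endpoint can occur.

\paragraph{Computation.}
\alg{} is efficient given its oracle, but the oracle of Theorem~\ref{thm:oracle} searches a large net. It would be useful to know when convex optimization can achieve the same guarantee.

\paragraph{Further technical directions.}
Our analysis uses i.i.d.\ contexts, and the exponent for adversarial contexts may be different. We also do not know whether Rademacher type $q$ can replace smoothness in Theorem~\ref{thm:cover}.

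\appendix

\section{Basic technical results}

Points $x_1,\dots,x_n$ are \emph{$\eps$-shattered} by $\cG$ if there are levels $y_1,\dots,y_n$ such that, for every $\sigma\in\{\pm1\}^n$, some $g\in\cG$ has $\sigma_i(g(x_i)-y_i)\ge\eps/2$ for all $i$. The largest such $n$ is $\fat_\eps(\cG)$.

\begin{lemma}[\citealp{ABCH97,MV03}]\label{lem:fat}
There are absolute constants $c,C$ such that, for every $[0,1]$-valued class $\cG$ and $0<\eps\le\frac12$,
\[
c\,\fat_\eps(\cG)\le\cH(\cG,c\eps)\qquad\text{and}\qquad\cH(\cG,\eps)\le C\,\fat_{c\eps}(\cG)\log(1/\eps).
\]
On any $n$ points, $\cG$ has a sup-norm $\eps$-cover of log-cardinality at most $C(1+\fat_{c\eps}(\cG))\log^2(2n/\eps)$.
\end{lemma}

\begin{lemma}[\citealp{GSV05}]\label{lem:immse}
Let $\theta\in\R^d$ have finite support, and let $Y_t=t\theta+Z$ with $Z\sim N(0,I_d)$ independent of $\theta$. Put $\mathrm{mmse}(t)=\E\|\theta-\E[\theta\mid Y_t]\|_2^2$. Then $I(\theta;Y_t)=\int_0^t\tau\,\mathrm{mmse}(\tau)\,d\tau$.
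\end{lemma}

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
A real polynomial $P$ of degree at most $L$ satisfies $|P'(0)|\le2L\max_{|\rho|\le1/2}|P(\rho)|$.
\end{lemma}

\begin{lemma}[\citealp{BS67}]\label{lem:local}
Let $\beta q>D$, let $Q\subseteq[0,1]^D$ be a cube, and let $b\in W^{\beta,q}(Q)$. Some polynomial $P$ of degree less than $\beta$ satisfies $\sup_Q|b-P|\le C|Q|^{\beta/D-1/q}\|b\|_{W^{\beta,q}(Q)}$, where $C$ depends only on $\beta,q,D$.
\end{lemma}

We also use that \eqref{eq:smooth} and \eqref{eq:convex} pass to quotient norms, that is, to norms whose unit ball is the closure of a bounded linear image of $B$. For \eqref{eq:smooth}, apply the inequality to nearly minimal preimages of $u$ and $v$. For \eqref{eq:convex}, take nearly minimal preimages of $u+v$ and $u-v$, and apply it to their half-sum and half-difference.

\section{Proofs from Section~\ref{sec:reduction}}

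\subsection{Proof of Theorem~\ref{thm:reduction}}
Throughout, $x$ is a fresh context, and expectations are over both $x$ and the history. For a completed epoch $m$, define
\[
W_m(x)=\max_a\,u_m(x,a)\big(f_{m+1}(x,a)-g_a(x)\big)^2.
\]

\begin{lemma}\label{lem:epoch}
For every completed epoch, $\E\,W_m(x)\le\eps_m^2$.
\end{lemma}

\begin{proof}
Fix a phase $j$. The size $K_j=|\cA_j(x)|$ does not depend on $x$. Since $K_{j+1}=\lfloor K_j/2\rfloor$, every arm is retired by the end of phase $J$. Write $u_a=u_m(x,a)$, $s_a=s_{j,a}(x)$ and $o_a=(|\gh_{j,a}(x)-g_a(x)|-s_a)_+$.

Suppose that arm $a$ is retired at $x$ in this phase. At least $K_j/2$ arms $a'\in\cA_j(x)$ then have $u_{a'}s_{a'}^2\ge u_as_a^2$. Hence
\[
u_as_a^2\le\frac2{K_j}\sum_{a'\in\cA_j(x)}u_{a'}s_{a'}^2,\qquad u_ao_a^2\le\frac K{K_j}\sum_{a'\in\cA_j(x)}u_{a'}o_{a'}^2,
\]
where the second inequality uses only $K_j\le K$. The squared error of arm $a$ is at most $2s_a^2+2o_a^2$. Therefore $W_m(x)\le4\sum_{j\le J}X_j(x)$, where
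\[
X_j(x)=\sum_{a\in\cA_j(x)}\frac{u_a}{K_j}\,\big(s_a^2+Ko_a^2\big).
\]

Condition on the history before phase $j$, and let $n=2^m$. Since the epoch is completed and $J\ge2$, we have $n+1\le T$. At context $x$, a record for arm $a$ is made with probability $\one\{a\in\cA_j(x)\}u_a/K_j$. Let $\pi_a$ be the mean of this probability, so that $\sum_a\pi_a\le1$.

The number of records for arm $a$ is $n_a\sim\mathrm{Bin}(n,\pi_a)$. Given $n_a$, the records are i.i.d.\ with regression function $g_a$, and their contexts follow the context distribution reweighted by the recording probability. Assumption~\ref{ass:oracle} gives
\[
\E X_j\le\sum_a\pi_a\,\E\frac{\Psi(n_a+1)}{n_a+1}\le\frac1{n+1}\sum_a\E\,\Psi(n_a')\le\frac{K\,\Psi(T/K)}{n},
\]
where $n_a'\sim\mathrm{Bin}(n+1,\pi_a)$. The second step uses $\binom ni/(i+1)=\binom{n+1}{i+1}/(n+1)$, and the third uses Jensen's inequality. Summing over $j$ proves the lemma.
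\end{proof}

Let $\Delta^\star(x,a)=g_a(x)-\min_{a'}g_{a'}(x)$, and define
\[
D_m(x)=\max_a\max\big\{\Delta_m(x,a)-2\Delta^\star(x,a),\ \Delta^\star(x,a)-2\Delta_m(x,a)\big\}\ge0.
\]
We claim that $\E D_m\le17\eps_m$. This holds for $m=1$, because $D_1\le1\le\eps_1$. Suppose it holds for a completed epoch $m$, and suppress $x$ from the notation. By the AM-GM inequality,
\[
|f_{m+1}(a)-g_a|\le\sqrt{(\eps_m+\Delta_m(a))\,W_m/\eps_m}\le\tfrac14\Delta^\star(a)+\kappa,\qquad\kappa=\frac{\eps_m+D_m}8+\frac{2W_m}{\eps_m}.
\]
Comparing $a$ with an optimal arm gives
\[
\Delta^\star(a)\le\Delta_{m+1}(a)+\tfrac14\Delta^\star(a)+2\kappa.
\]
Comparing $a$ with a minimizer $a'$ of $f_{m+1}$ gives
\[
\Delta_{m+1}(a)\le\tfrac54\Delta^\star(a)-\tfrac34\Delta^\star(a')+2\kappa.
\]
Together these imply $D_{m+1}\le\frac83\kappa$. By Lemma~\ref{lem:epoch}, $\E D_{m+1}\le\frac{34}3\eps_m=\frac{34\sqrt2}3\eps_{m+1}\le17\eps_{m+1}$, which proves the claim.

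In any round of epoch $m$ we have $\E\Delta_m(x_t,a_t)\le\eps_m$, because $u_m\Delta_m\le\eps_m$. The expected regret of that round is therefore at most $2\eps_m+\E D_m\le19\eps_m$. The last epoch $\bar m$ satisfies $2^{\bar m}\le T/J+2\le3T/J$. The total regret is at most
\[
19\sum_{m\le\bar m}J2^m\eps_m\le CJ\sqrt{KT\,\Psi(T/K)}.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:oracle}}
All constants in this proof are absolute.

\paragraph{Fixed design.}
Let $(V,w,\cN,\delta)$ be a split of $G\subseteq\R^n$ with cost $\Gamma$. Suppose we observe $Y=g+\xi$, where $g\in G$ and the coordinates $Y_i\in[0,2]$ are independent with means $g_i$. By Hoeffding's lemma, $\E e^{\langle v,\xi\rangle}\le e^{\|v\|_2^2/2}$ for all $v$.

Define $\mathrm{soft}(v)_i=\mathrm{sign}(v_i)(|v_i|-2w_i)_+$. Let $\mathcal T$ consist of $0$ and the normalizations to unit length of all nonzero vectors $\mathrm{soft}(\nu-\nu')$ with $\nu,\nu'\in\cN$. Let $\widehat\nu\in\cN$ minimize
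\[
F(\nu)=\max_{\psi\in\mathcal T}\Big\{\langle\nu-\Pi_{V^\perp}Y,\psi\rangle-\sum_iw_i|\psi_i|\Big\}.
\]
With $\lambda_i=\|\Pi_V\mathbf e_i\|_2^2$, the estimator is
\[
\gh=\Pi_VY+\widehat\nu,\qquad s_i=3w_i+\sqrt{2\lambda_i\log K}.
\]

Write $\Pi_{V^\perp}g=\nu^\star+e+b$ as in the split, and let $\zeta=\max_{\psi\in\mathcal T}|\langle\Pi_{V^\perp}\xi,\psi\rangle|$. The sub-Gaussian maximal inequality gives $\E\zeta^2\le C\log|\cN|$. This includes the case $|\cN|=1$, where $\zeta=0$. For every $\psi\in\mathcal T$,
\begin{equation}\label{eq:test}
|\langle\nu^\star-\Pi_{V^\perp}Y,\psi\rangle|\le\sum_iw_i|\psi_i|+\delta+\zeta.
\end{equation}
Hence $F(\widehat\nu)\le F(\nu^\star)\le\delta+\zeta$.

Let $z=\mathrm{soft}(\widehat\nu-\nu^\star)$. If $z\ne0$, the vector $\psi=z/\|z\|_2$ satisfies $\langle\widehat\nu-\nu^\star,\psi\rangle=\|z\|_2+2\sum_iw_i|\psi_i|$. Then \eqref{eq:test} gives $F(\widehat\nu)\ge\|z\|_2-\delta-\zeta$. In all cases, therefore, $\|z\|_2\le2(\delta+\zeta)$.

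Since $\gh-g=\Pi_V\xi+(\widehat\nu-\nu^\star)-e-b$, we have
\[
(|\gh_i-g_i|-s_i)_+\le\Big(|(\Pi_V\xi)_i|-\sqrt{2\lambda_i\log K}\Big)_++|z_i|+|b_i|.
\]
The first term on the right exceeds $t>0$ with probability at most $\frac2Ke^{-t^2/(2\lambda_i)}$, so its second moment is at most $4\lambda_i/K$. Using $\sum_i\lambda_i=\dim V$, we obtain
\begin{equation}\label{eq:fixed}
\sum_i\E\big[s_i^2+K(|\gh_i-g_i|-s_i)_+^2\big]\le C\,\Gamma\log K.
\end{equation}

\paragraph{Random design.}
Given examples $(x_i,y_i)_{i\le n}$, draw independent fair bits $\omega_i\in\{0,1\}$ and a uniform position $I\in[n+1]$, once and for all. To evaluate the oracle at $x$, insert $x$ into the sample at position $I$. Give $x$ the response $0$, and give $x_i$ the response $2\omega_iy_i$. Choose a split of cost at most $2\Phi(n+1)$ as a function of the $n+1$ contexts alone. Run the estimator above and return its $I$th coordinate, with $\gh$ clipped to $[0,1]$. Clipping does not increase the error.

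For comparison, consider an experiment with $n+1$ i.i.d.\ examples, each with response $2\omega_iy_i$, and an independent uniform index $I$. Given the contexts, \eqref{eq:fixed} applies. The expected score at coordinate $I$ is thus at most $2C\,\Phi(n+1)\log K/(n+1)$. Our oracle at a fresh context is this experiment conditioned on $\omega_I=0$. That event has probability $\frac12$ and the score is nonnegative, so the conditioning at most doubles the expectation. \hfill$\square$

\section{Proofs from Section~\ref{sec:general}}

\subsection{Proof of Proposition~\ref{prop:needle}}
Let the context be uniform on the $M$ points. Partition the points into $\lceil M/K\rceil$ groups of size at most $K$. Independently for each arm and each group, mark at most one point of the group, choosing each point with probability $\frac1{4K}$. Losses are Bernoulli, with mean $\frac12-\Delta$ at marked pairs $(a,i)$ and mean $\frac12$ elsewhere. Every instance in this prior satisfies Assumption~\ref{ass:real}. Each point is marked for some arm with probability at least $1-e^{-1/4}\ge0.22$.

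Let $N_{a,i}$ count the plays of arm $a$ at point $i$. Let $n_{a,i}$ be its expectation given that $a$ has no mark in the group of $i$. This event has probability at least $\frac34$, so $\sum_{a,i}n_{a,i}\le4T/3$.

Compare the law of the history under this event with its law given that $(a,i)$ is marked. Since $\mathrm{kl}(\frac12\,\|\,\frac12-\Delta)\le3\Delta^2$, the chain rule bounds the KL divergence from the first to the second by $3\Delta^2n_{a,i}$. Each context is independent of the past, so Pinsker's inequality, applied round by round, gives
\[
\E[N_{a,i}\mid(a,i)\text{ marked}]\le n_{a,i}+\frac TM\sqrt{\tfrac32\Delta^2n_{a,i}}.
\]
Multiply by $\frac1{4K}$, sum over $(a,i)$, and apply Cauchy--Schwarz. The expected number of plays of marked pairs is at most
\[
\frac T{3K}+\frac T4\sqrt{\frac{2T\Delta^2}{KM}}\le\frac T6+\frac T{40}.
\]
The Bayes regret is therefore at least $\Delta T\,(0.22-\frac16-\frac1{40})\ge\Delta T/40$. \hfill$\square$

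\medskip
We use the proposition in the following form. Let $M$ be a positive integer within a constant factor of $M_q(T/K)$. By \eqref{eq:balance}, $h_q(M)$ has order $\sqrt{KM/T}$, and $Th_q(M)$ has order $R_q(K,T)$. Also $h_q(M)\le1$. So, for a small enough constant $c$,
\begin{equation}\label{eq:lowerrecipe}
\cG\text{ has $(M,\Delta)$-needles with }\Delta\le c\,h_q(M)\quad\Longrightarrow\quad\Mm\gtrsim\frac{\Delta}{h_q(M)}\,R_q(K,T).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}
\paragraph{Upper bound.}
Fix $n$ contexts and let $\eps=(K/n)^{1/(2+p)}$, so that $M_p(n)=n\min\{\eps^2,1\}$. Take $V=\{0\}$ and $\delta=0$. If $\eps>\frac12$, use $\cN=\{0\}$ and $w_i=1$, at cost $n\le4M_p(n)$. Otherwise let $\cN$ be a sup-norm $\eps$-cover and let $w_i=\eps$. By Lemma~\ref{lem:fat}, the cost is at most
\[
n\eps^2+CK\eps^{-p}\log^2(2n)\lesssim M_p(n)\log^2(2n).
\]
Now apply \eqref{eq:recipe}.

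\paragraph{Lower bound.}
On $\cX=\mathbb N$, let
\[
\cG=\big\{\tfrac12-\Delta\one_A:\ \Delta\in\{2^{-2},2^{-3},\dots\},\ |A|\le\Delta^{-p}\big\}.
\]
We first bound the entropy. Fix a sample and a scale $\eps$. Functions with $\Delta\le\eps$ are within $\eps$ of the constant $\frac12$. For $\Delta>\eps$, put $k=\lfloor\Delta^{-p}\rfloor$. Deleting from $A$ all points of empirical mass below $\eps^2/(k\Delta^2)$ moves the function by at most $\eps$. At most $k\Delta^2/\eps^2$ points have mass at or above this threshold, so at most $(e\Delta^2/\eps^2)^k$ sets remain. The logarithm of this count is at most
\[
\eps^{-p}\,(\eps/\Delta)^p\log(e\Delta^2/\eps^2)\lesssim\eps^{-p}.
\]
There are at most $\log_2(1/\eps)$ such values of $\Delta$, so $\cH(\cG,\eps)\lesssim\eps^{-p}$.

Next, $\lceil M/K\rceil\le2h_p(M)^{-p}$. Hence $\cG$ has $(M,\Delta)$-needles whenever $\Delta\le\frac14$ is a power of two with $\Delta\le2^{-1/p}h_p(M)$. Apply \eqref{eq:lowerrecipe} with $q=p$. \hfill$\square$

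\section{Proofs from Section~\ref{sec:geometry}}

\subsection{Proof of Theorem~\ref{thm:cover}}
All constants in this proof are absolute. Put $\Lambda=d\log2d$, and note that $\Lambda\le d^2$.

\paragraph{Choice of coordinates.}
Let $U$ maximize $\det U$ subject to $\E\|UZ\|^q\le1$. The constraint set is compact, and the constraint is tight at the maximum. By rotation invariance we may take $U$ positive definite. Replacing the norm by $v\mapsto\|Uv\|$, we may assume that $U=I$.

The function $\phi=\|\cdot\|^q$ is convex and differentiable almost everywhere, with $|\langle\nabla\phi(z),v\rangle|\le q\|z\|^{q-1}\|v\|$. The scale-invariant function $A\mapsto\log\det A-\frac dq\log\E\phi(AZ)$ is maximized at $I$. Differentiating under the expectation gives
\begin{equation}\label{eq:iso}
\E\big[\nabla\phi(Z)Z^\top\big]=\tfrac qd\,I.
\end{equation}
We record two crude bounds:
\begin{equation}\label{eq:crude}
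\E\|\nabla\phi(Z)\|_2^2\le2\pi,\qquad\|v\|_2\le d\,\|v\|\ \text{ for all }v.
\end{equation}
Both use $\E\|Z\|^{2q-2}\le1$, which holds because $2q-2\le q$. For the first, let $\|v\|_2=1$. Jensen's inequality gives $\sqrt{2/\pi}\,\|v\|=\E\|\langle Z,v\rangle v\|\le\E\|Z\|\le1$, so $\|\nabla\phi(z)\|_2\le q\sqrt{\pi/2}\,\|z\|^{q-1}$. For the second, \eqref{eq:iso} and Cauchy--Schwarz give
\[
\tfrac qd\|v\|_2^2=\E\big[\langle\nabla\phi(Z),v\rangle\langle Z,v\rangle\big]\le q\,\|v\|\,\|v\|_2.
\]

\begin{lemma}\label{lem:coupling}
In these coordinates, let $(Z,Z')$ be any coupling of two standard Gaussian vectors with $\|Z-Z'\|\le\eta$ almost surely. Then
\[
\E\|Z-Z'\|_2^2\le C\Lambda\big((S\eta)^q+\eta/d\big).
\]
\end{lemma}

\begin{proof}
Let $Z''$ be a standard Gaussian vector independent of $(Z,Z')$. For $\rho\in[-1,1]$, set
\[
Z_\rho=\rho Z+\sqrt{1-\rho^2}\,Z'',\qquad H(\rho)=\E\langle\nabla\phi(Z_\rho),Z-Z'\rangle.
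\]
At any point $z$ of differentiability, convexity and \eqref{eq:smooth} give
\[
0\le\phi(z+v)-\phi(z)-\langle\nabla\phi(z),v\rangle\le\phi(z+v)+\phi(z-v)-2\phi(z)\le2S^q\|v\|^q.
\]
Take $z=Z_\rho$ and $v=\rho(Z'-Z)$. Both $z$ and $z+v$ are standard Gaussian, so $\E\phi(z+v)=\E\phi(z)$. Thus $0\le\rho H(\rho)\le2(S|\rho|\eta)^q$. As $q\ge1$,
\begin{equation}\label{eq:H}
|H(\rho)|\le2(S\eta)^q\qquad\text{for }0<|\rho|\le1.
\end{equation}

Now expand $\nabla\phi=\sum_jF_j$ and $\E[Z-Z'\mid Z]=\sum_jG_j(Z)$ into their Hermite components of degree $j$. By Mehler's formula,
\[
H(\rho)=\sum_{j\ge0}c_j\rho^j,\qquad c_j=\E\langle F_j(Z),G_j(Z)\rangle.
\]
Cauchy--Schwarz and \eqref{eq:crude} give $\sum_j|c_j|\le\sqrt{2\pi}\,d\eta$. In particular $H$ is continuous, so \eqref{eq:H} also holds at $0$. By \eqref{eq:iso} we have $F_1(z)=\frac qdz$. Since $\E\|Z\|_2^2=\E\|Z'\|_2^2$,
\[
c_1=\tfrac qd\,\E\langle Z,Z-Z'\rangle=\tfrac q{2d}\,\E\|Z-Z'\|_2^2.
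\]
Truncate the series at degree $L=\lceil2\log_2d\rceil+2$. On $[-\frac12,\frac12]$ this changes $H$ by at most $2^{-L}\sqrt{2\pi}\,d\eta\le\eta/d$. Lemma~\ref{lem:bernstein} and \eqref{eq:H} give $c_1\le2L\big(2(S\eta)^q+\eta/d\big)$, which proves the lemma.
\end{proof}

\paragraph{From couplings to estimation.}
Let $\theta$ have any finitely supported distribution on $B$, and let $Y_t=t\theta+Z$. Given $Y_t$, draw $\theta'$ from the posterior, independently of $\theta$. The pairs $(\theta,Y_t)$ and $(\theta',Y_t)$ have the same law, so $Z'=Y_t-t\theta'$ is standard Gaussian. Moreover,
\[
\|Z-Z'\|=t\|\theta-\theta'\|\le2t,\qquad\E\|Z-Z'\|_2^2=2t^2\,\mathrm{mmse}(t).
\]
Lemma~\ref{lem:coupling}, followed by Lemma~\ref{lem:immse}, shows that for all $t>0$,
\[
\max\big\{t^2\,\mathrm{mmse}(t),\ I(\theta;Y_t)\big\}\le C\Lambda\big((St)^q+t/d\big).
\]
Given $k\ge1$, choose $t$ so that $\Lambda(St)^q=k$. Then $(St)^{1-q}=(\Lambda/k)^{1-1/q}\le d$, and hence $t/d\le(St)^q$. So there is an absolute constant $C_1$ such that, for every such prior,
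\[
I(\theta;Y_t)\le C_1k,\qquad\mathrm{mmse}(t)\le C_1S^2\Lambda^{2/q}k^{1-2/q}=:\delta_k^2/8.
\]

\paragraph{From estimation to covering.}
Let $\theta$ be uniform on a $\delta_k$-separated set $P\subseteq B$. Rounding the posterior mean to the nearest point of $P$ recovers $\theta$ with probability at least $\frac12$, by Markov's inequality. Fano's inequality then gives $\log|P|\le2(C_1k+\log2)\le C_2k$. A maximal separated set is a cover, which proves the second statement.

For $v\in B$, the segment $[0,v]$ contains a $\delta_1$-separated set of size at least $\|v\|_2/\delta_1$. Hence $\|v\|_2\le e^{C_2}\delta_1$, which proves the first statement. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:smooth}}
Fix $n$ contexts and let $M=M_q(n)\ge1$. Let $B_0\subset\R^n$ be the closure of the restriction of $B$ to these contexts, and let $E_0$ be its span. By the entropy assumption, $B_0$ is bounded. For every $R>0$, it is covered by at most $\exp(C(\sqrt n/R)^p)$ Euclidean balls of radius $R$, and so is each of its orthogonal projections.

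\paragraph{Halving the dimension.}
Suppose that $E_j$ has been defined and has dimension $d_j>M$. The set $B_j=\Pi_{E_j}B_0$ is the unit ball of a quotient norm on $E_j$, which is $q$-smooth with constant $S$. Let $U_j$ be the matrix that Theorem~\ref{thm:cover} provides for it. Let $E_{j+1}$ be spanned by the top $d_{j+1}=\lfloor d_j/2\rfloor$ eigenvectors of $U_j$, and let $\sigma_j$ be the smallest of the corresponding eigenvalues. Let $F_j$ be the orthogonal complement of $E_{j+1}$ in $E_j$.

Stop at the first $E_j$ of dimension at most $M$, and call it $V$. There are at most $\log_2n$ steps, and $\Pi_{V^\perp}v=\sum_j\Pi_{F_j}v$ for all $v\in E_0$.

\paragraph{Bounding the eigenvalues.}
Let $Z$ be standard Gaussian on $E_j$, and write $d'=d_{j+1}\ge1$. By Markov's inequality, $U_jZ\in2B_j$ with probability at least $\frac12$. The projection of $U_jZ$ onto $E_{j+1}$ has density at most $(2\pi\sigma_j^2)^{-d'/2}$. A $d'$-dimensional ball of radius $R$ has volume at most $(2\pi eR^2/d')^{d'/2}$.

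Take $R=e^{-5/2}\sigma_j\sqrt{d'}$. Every ball of radius $R$ then contains $U_jZ$ with probability at most $e^{-2d'}$. Covering $2B_j$ thus requires at least $e^{2d'}/2\ge e^{d'}$ such balls. This forces $d'\lesssim(\sqrt n/R)^p$, that is,
\[
\sigma_j\lesssim\sqrt n\;d_j^{-1/p-1/2}.
\]
We have $\Pi_{F_j}B_0=(\Pi_{F_j}U_j)(U_j^{-1}B_j)$, and $\Pi_{F_j}U_j$ has operator norm at most $\sigma_j$. By Theorem~\ref{thm:cover}, there is a number
\[
\varrho_j\lesssim\sqrt n\,\log(2n)\;d_j^{\,1/q-1/p-1/2}
\]
such that $\Pi_{F_j}B_0$ has radius at most $\varrho_j$. For each $k\ge1$, it also has a cover of size at most $e^{Ck}$ at scale $\varrho_jk^{1/2-1/q}$.

\paragraph{Case 1: $M>K$.}
Take $k=M/K$ and $w=0$. Let $\cN$ consist of $\Pi_{V^\perp}g_0$ plus one point from each of these covers, and let $\delta=k^{1/2-1/q}\sum_j\varrho_j$. Then $K\log|\cN|\lesssim M\log(2n)$. Since $d_j>M$ and $q\ge p$,
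\[
K\delta^2\lesssim nK^{2/q}M^{-2/p}\log^4(2n)=n\,h_q(M)^2\log^4(2n)=M\log^4(2n).
\]

\paragraph{Case 2: $M\le K$.}
Take $\cN=\{\Pi_{V^\perp}g_0\}$, $\delta=0$, and $w_i=\sum_j\varrho_j\|\Pi_{F_j}\mathbf e_i\|_2$. This is a split by Cauchy--Schwarz. Since $\sum_i\|\Pi_{F_j}\mathbf e_i\|_2^2\le d_j$,
\[
\|w\|_2^2\le\Big(\sum_j\varrho_j\sqrt{d_j}\Big)^2\lesssim nM^{2/q-2/p}\log^4(2n)=M\log^4(2n).
\]

In both cases $\Gamma_K(\cG,n)\lesssim M_q(n)\log^4(2n)$, and \eqref{eq:recipe} applies.

Finally, let $\cG$ be convex. The set $\cG-\cG$ is symmetric, convex and bounded, and its entropy is $O(\eps^{-p})$. Its gauge is a norm, and is therefore $1$-smooth. For $p\le1$, apply the first statement with $q=1$ and any $g_0\in\cG$. For $p>1$, apply Theorem~\ref{thm:general}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:convex}}
Let $M=\lceil M_r(T/K)\rceil$. By Lemma~\ref{lem:fat}, some $2M$ points are $2\gamma$-shattered by $\cG$, with $\gamma\gtrsim(M\log2M)^{-1/p}$.

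For $\sigma\in\{\pm1\}^{2M}$, let $b_\sigma\in B$ be half the difference of the functions that realize $\sigma$ and $-\sigma$. Then $\sigma_ib_\sigma(x_i)\ge\gamma$ for all $i$. On these points, the convex hull of the $b_\sigma$ has support function at least $\gamma\|\cdot\|_1$, so it contains $[-\gamma,\gamma]^{2M}$. The quotient norm on $\R^{2M}$ thus satisfies $\|v\|\le\|v\|_\infty/\gamma$. If $r=\infty$, this already gives $(M,\Delta)$-needles for all $\Delta\le\gamma$, and \eqref{eq:lowerrecipe} finishes the proof.

Suppose that $r<\infty$. Put $k=\lceil M/K\rceil$ and $L=\lfloor M/k\rfloor$, so that $L\ge\min\{K,M\}/3$. Call a set $A$ of points \emph{heavy} if $|A|\le k$ and $\|\one_A\|>\tau$, where $\tau=S/(\gamma L^{1/r})$.

If there were $L$ disjoint heavy sets $A_1,\dots,A_L$, repeated use of \eqref{eq:convex} with independent signs $\sigma_l$ would give
\[
\gamma^{-r}\ge\E\Big\|\sum_{l\le L}\sigma_l\one_{A_l}\Big\|^r\ge S^{-r}\sum_{l\le L}\|\one_{A_l}\|^r>\gamma^{-r},
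\]
a contradiction. A maximal family of disjoint heavy sets therefore covers fewer than $Lk\le M$ points. Choose $M$ of the remaining points. None of their subsets is heavy, so $\cG$ has $(M,\Delta)$-needles for all $\Delta<1/\tau$. Since $1/\tau\gtrsim h_r(M)\log^{-1/p}(2M)$, the result follows from \eqref{eq:lowerrecipe}. \hfill$\square$

\section{Proofs from Section~\ref{sec:sobolev}}

\subsection{Proof of Theorem~\ref{thm:sobolev}}
\paragraph{Lower bound.}
Choose a perfect $D$th power $M$ within a constant factor of $M_q(T/K)$, and divide $[0,1]^D$ into $M$ equal cubes. In each cube $Q$ place a rescaled copy $\chi_Q$ of a fixed smooth bump that is supported inside the cube and equals $1$ at its center. For any set $A$ of at most $\lceil M/K\rceil$ cubes,
\[
\Big\|\sum_{Q\in A}\chi_Q\Big\|_{W^{\beta,q}}\lesssim M^{1/p}\big(\lceil M/K\rceil/M\big)^{1/q}\lesssim1/h_q(M).
\]
The centers therefore give $(M,\Delta)$-needles for all $\Delta\le c\,h_q(M)$. Apply \eqref{eq:lowerrecipe}.

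\paragraph{Upper bound.}
We use the adaptive partitions of \citet{BS67} for the nonlinear part. Fix $n$ contexts, let $M=M_q(n)$, and let $\eps=C_1h_q(M)$ for a large constant $C_1$. Take the coarsest dyadic partition with at least $M$ cubes, and call its members \emph{base cubes}. Let $V\subseteq\R^n$ consist of the restrictions of functions that are polynomials of degree less than $\beta$ on each base cube. Then $\dim V\lesssim M$.

Fix $g\in\cG$. Call a dyadic cube contained in a base cube \emph{rough} if no such polynomial is within $\eps$ of $g$ throughout it. If $q=\infty$, Lemma~\ref{lem:local} shows that no cube is rough. If $q<\infty$, the same lemma shows that a dyadic level with $M'$ cubes has at most $C\eps^{-q}(M')^{1-q/p}$ rough ones. These bounds decrease geometrically, because $q>p$. For large $C_1$, the total number of rough cubes is therefore strictly less than $M/\min\{K,M\}$. In particular there are none when $M\le K$. Lemma~\ref{lem:local} also shows that every rough cube has volume at least $(2M)^{-C}$.

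Subdivide each rough base cube repeatedly until no piece is rough. This leaves at most $2^DM/K$ pieces. On each piece, approximate $g$ to within $2\eps$ by a member of a fixed sup-norm $\eps$-net of the polynomials of degree less than $\beta$ that are bounded by $2$ there. Let $\widetilde g$ equal this approximation on the rough base cubes, and zero elsewhere.

Let $\cN$ collect the vectors $\Pi_{V^\perp}\widetilde g$ as $g$ ranges over $\cG$. If $M\le K$, then $|\cN|=1$. Otherwise, counting the choices of rough cubes and net points gives $\log|\cN|\lesssim(M/K)\log(2M)$.

On the sample, $g-\widetilde g=v+e$ with $v\in V$ and $\|e\|_\infty\le2\eps$. Thus $\Pi_{V^\perp}g=\Pi_{V^\perp}\widetilde g+\Pi_{V^\perp}e$. Let $n_i$ be the number of sample points in the base cube of $x_i$, and let $\lambda_i=\|\Pi_V\mathbf e_i\|_2^2$. The vector $\Pi_V\mathbf e_i$ is supported on those $n_i$ points, so
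\[
|(\Pi_{V^\perp}e)_i|\le2\eps\big(1+\sqrt{n_i\lambda_i}\big)=:w_i.
\]
Within each base cube, the $\lambda_i$ sum to at most the dimension of the polynomial space. Hence $\|w\|_2^2\lesssim n\eps^2\lesssim M$. With $\delta=0$, this is a split of cost $O(M\log2M)$. Since $M\le n$, the implication \eqref{eq:recipe} completes the proof. \hfill$\square$

\end{document}
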